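# How Many Monitors Cover a Power-Law Random Graph? A Threshold at Exponent 5 and the Cost of Arbitrary Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract—** A monitor at a network node observes the edges of one breadth-first search tree rooted there. We ask how many optimally placed monitors are needed to observe every edge, when the trees can be chosen (the E-Problem) and when they are arbitrary (the A-Problem). Our network is the giant component of the sparse Norros–Reittu random graph with $n$ nodes and power-law weights, all at least 1, of exponent $\tau>2$. We prove that both optima are polynomial in $n$ for $\tau<5$ and at most polylogarithmic for $\tau\ge5$. For $3\le\tau<5$, both equal $n^{(5-\tau)/(3(\tau-1))+o(1)}$, the cube root of the fourth moment of the weights. For $2<\tau\le 8/3$ we determine both exponents, and they differ: arbitrary tie-breaking costs a polynomial factor. For $8/3<\tau<3$ we give polynomial upper and lower bounds that do not match in general.

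**Classification:** Random graphs, BFS-trees, Monitor placement

## I. INTRODUCTION

An operator who wants to observe every link of a network must decide how many monitors to deploy. Under shortest-path routing, a monitor sees one breadth-first search tree (BFS-tree), and that tree depends on how ties are broken. Breitbart, Dragan and Gobjuka [1] therefore posed two covering problems. In the E-Problem the operator picks the roots and their trees. In the A-Problem the roots must work for all choices of trees.

They proved both problems NP-hard, gave logarithmic approximations, and compared the two on simulated and measured topologies. In their simulations the A-Problem needed roughly 40% more roots. This leaves two basic questions. How does the number of monitors grow with the size of a power-law network? And is control over the trees worth more than a constant factor there?

We answer these questions in a standard random graph model, for every degree exponent $\tau>2$ outside the interval $(8/3,3)$. Each optimum has the form $n^{\rho+o(1)}$, and Table I lists some values of $\rho$.

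| $\tau$ | 2.1 | 2.2 | 2.5 | 8/3 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|---|---|
| A-Problem | 0.909 | 0.832 | 0.643 | 0.544 | 1/3 | 1/9 | 0 |
| E-Problem | 0.833 | 0.714 | 0.500 | 0.451 | 1/3 | 1/9 | 0 |

*TABLE I. Growth exponent of the minimum number of monitors.*

One might expect few monitors to suffice as soon as the degrees have finite variance, that is, for $\tau>3$. The threshold is in fact $\tau=5$, for the following informal reason. Take a hub of degree $\Delta$ and a BFS layer around it with $\Delta x$ nodes. About $\Delta^2x^2/n$ edges lie inside this layer. A monitor that reaches both ends of such an edge through the hub cannot see the edge, and each monitor bypasses the hub for at most about an $x/\Delta$ fraction of the layer. Hence about $\min(\Delta^2x^2/n,\ \Delta/x)$ monitors are needed. The best $x$ gives $(\Delta^4/n)^{1/3}$. We prove that this is the right answer for $3\le\tau<5$.

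Section II reviews earlier work. Section III gives the model, the main theorems and the basic estimates. Section IV constructs the monitor sets, and Section V proves the lower bounds. Section VI states what remains open.

## II. RELATED WORK

Bejerano and Rastogi [2] studied link monitoring with prescribed routing trees. The A- and E-Problems come from [1], and covers by shortest-path trees were also studied in [3]. These papers address complexity and algorithms.

The optimum of the A-Problem is the distance-edge-monitoring number of Foucaud et al. [4]. They bound it below by the arboricity and above by the vertex cover number, and determine it for several graph families. The optimum of the E-Problem is at least the local metric dimension [5]. We know of no earlier determination of any of these parameters for power-law random graphs.

The metric dimension of Erdős–Rényi graphs is studied in [6] and [7]. As in those papers, our upper bounds hit large sets of useful roots by random sampling. Here, however, polynomially many edges have few useful roots, and those edges decide the answer.

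The value of additional traceroute sources was examined empirically in [8] and numerically in [9]. The bias of a single source was analyzed in [10]. That work concerns how well a sample represents the network, whereas we require every edge and optimize the placement.

We use several known tools. The exponential clocks of Section III are a form of Aldous's breadth-first walk [11]. Doubly exponential growth for $\tau<3$ appears in [12] and [13]. Races between two searches, and paths with time-dependent degree bounds, are central to the competition results of [14] and [15]. Those results concern typical pairs of sources. We need polynomially rare races, together with lower bounds valid for all root sets at once.

## III. MODEL

### A. The problems and the results

Fix $\tau>2$ and $c\ge1$, and put $s=\tau-2$. Node $i\in\{1,\dots,n\}$ has weight $w_i=c(n/i)^{1/(1+s)}$. It is *odd* or *even* according to the parity of $i$. Write $w(X)$ for the total weight of a set $X$, and let $\Delta=w_1$ and $\Lambda=\sum_i w_i=\Theta(n)$.

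The Norros–Reittu graph $G$ [13] contains each edge $uv$ independently with probability $1-e^{-w_uw_v/\Lambda}$. Our network is its giant component $G^*$, which we define as the component of node 1.

- **E-Problem.** $E_n$ is the least number of roots in $G^*$ for which *some* choice of one BFS-tree per root covers all edges of $G^*$.
- **A-Problem.** $A_n$ is the least number of roots for which *every* such choice does.

Clearly $E_n\le A_n$. An event holds *a.a.s.* if its probability is $1-o(1)$, and *w.o.p.* (with overwhelming probability) if it is $1-n^{-\omega(1)}$.

We write $X\lesssim Y$ for $X\le Y(\log n)^{O(1)}$ when $\tau\ne3$, and for $X\le Yn^{o(1)}$ when $\tau=3$. The hidden factor is deterministic and uniform over nodes and radii. We write $X\approx Y$ if $X\lesssim Y\lesssim X$.

**Theorem III.1:** If $\tau\ge3$, then a.a.s.
$$A_n\approx E_n\approx 1+n^{\frac{5-\tau}{3(\tau-1)}}.$$

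For $0<s<1$ define
$$\kappa_1=\frac{2s}{1+2s},\qquad \kappa_2=\frac{2s(1-s+s^2)}{1+2s^2},\qquad \kappa_3=\frac{s(1+s^2)}{1+s+s^2}.$$
Cross-multiplying shows that $\kappa_3<\min(\kappa_1,\kappa_2)$, and that $\kappa_1\le\kappa_2$ exactly when $s\le1/2$.

**Theorem III.2:** If $2<\tau\le8/3$, then a.a.s.
$$A_n=n^{1-\kappa_3+o(1)},\qquad E_n=n^{1-\min(\kappa_1,\kappa_2)+o(1)}.$$
The two lower bounds hold for all $2<\tau<3$.

Both theorems also hold with $E_n$ replaced by the local metric dimension of $G^*$. Indeed, our lower bounds for $E_n$ exhibit an edge whose ends are equidistant from every root.

### B. Weight sums

Let $\nu(y)=\Lambda^{-1}\sum_{w_i\le y}w_i^2$, let $\nu=\nu(\Delta)$, and let $\theta=s/(1+s)$. Thus $\Delta=cn^{1-\theta}$ and $s(1-\theta)=\theta$. Direct summation gives the following for $y\ge1$.

- The nodes of weight at least $y$ have total weight $O(ny^{-s})$. For $2c\le y\le\Delta$, there are $\Theta(ny^{-1-s})$ weights in $(y/2,y]$.
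- If $s<1$, then $\nu(y)=O(y^{1-s})$ and $\nu/\Lambda=O(n^{-2\theta})$.
- If $s\ge1$, then $\nu\lesssim1$, $\sum_{w_i\ge y}w_i^2\lesssim ny^{1-s}$, and $\sum_i w_i^3\lesssim n\max(1,\Delta^{2-s})$.

Let $z$ be a sufficiently large fixed power of $\log n$ if $s\ne1$, and let $z=n^{1/\log\log n}$ if $s=1$. Then $\log^6n\le z\lesssim1$. Put
$$\nu_-=(1-1/\log n)\,\nu(z),\qquad \nu_+=(1+1/\log n)\,\nu.$$
Since $c\ge1$, we have $\liminf\nu_->1$.

For $s\ge1$ and $i=O(\log n/\log\nu)$ we have $\nu_-^i\approx\nu^i\approx\nu_+^i$. If $s>1$, this follows from $\nu-\nu(z)=O(z^{1-s})=O(1/\log n)$. If $s=1$, it follows from $\nu=\Theta(\log n)$ and $\nu/\nu(z)=O(\log\log n)$.

### C. Searches and clocks

A *search* starts with one or two special nodes and scans nodes one at a time, in an order that may depend on the past. It may leave some discovered nodes unscanned. Scanning $u$ reveals its edges to the undiscovered nodes and advances a clock by $w_u$.

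Give each non-special node $v$ an independent exponential variable $\zeta_v$ of rate $w_v/\Lambda$. By memorylessness, the search can be generated by declaring $v$ discovered when the clock passes $\zeta_v$.

**Lemma III.1:** W.o.p. the following hold for the non-special nodes, simultaneously for all $x\le\Lambda$, all $y\ge1$ and all intervals $I$.

(a) If $I\subseteq(0,n/z^2]$ and $|I|\ge z^2$, the nodes with $w_v\le z$ and $\zeta_v\in I$ weigh at least $\nu_-|I|$ in total.

(b) Let $s\ge1$ and $x\ge z^2$. After at most $z^2$ nodes are discarded, the nodes with $\zeta_v\le x$ weigh at most $\nu_+x$.

(c) Let $s<1$. The nodes with $w_v\le y$ and $\zeta_v\le x$ weigh $\lesssim xy^{1-s}+y$. If $n^\theta\le x\le n$, all nodes with $\zeta_v\le x$ together weigh $\lesssim n(x/n)^s$.

(d) Let $s<1$, $2c\le y\le\Delta$, $I\subseteq(0,n/y]$ and $|I|\ge y^s\log^2n$. The odd nodes with $y/2<w_v\le y$ and $\zeta_v\in I$ weigh $\Omega(|I|y^{1-s})$.

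*Proof:* We have
$$e^{-w_v\sup I/\Lambda}\,w_v|I|/\Lambda\le\Pr(\zeta_v\in I)\le w_v|I|/\Lambda.$$
In (a), the mean is $(1-O(1/z))\nu(z)|I|$ and each term is at most $z$. In (b), the nodes of weight at most $x/z$ contribute a mean of at most $\nu x$, and the expected number of heavier nodes is $O(x(x/z)^{-s})=O(z)$. In (c), the mean is $O(xy^{1-s})$ and each term is at most $y$. For the second claim of (c), take $y=n/x$ and add all heavier nodes. In (d), the expected number of nodes is $\Omega(|I|y^{-s})=\Omega(\log^2n)$.

Chernoff bounds give each claim w.o.p., with room to round the endpoints to integers. After rounding there are only polynomially many events. ∎

We use polynomially many searches, so we may assume the lemma for all of them. We record three further facts.

**Observation 1:** If a ball has weight between $2z^2$ and $n/z^2$, its last layer carries a constant fraction of that weight.

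Indeed, if the previous ball has weight $x\ge z^2$, the present one weighs at least $\nu_-x$ by (a). The case $x<z^2$ is immediate.

Next let $s\ge1$. Let $V_t$ be the weight of the nodes of level at most $t$ in a breadth-first search, possibly confined to an induced subgraph. By (b), $V_{t+1}\le\nu_+\max(V_t,z^2)+(z^2+2)w^*$, where $w^*$ is the largest weight up to level $t+1$. Iterating $i=O(\log n/\log\nu)$ times gives
$$V_{t+i}\lesssim\max\Big(\nu^iV_t,\ \max_{t<\mathrm{lev}(h)\le t+i}w_h\nu^{t+i-\mathrm{lev}(h)}\Big)\le\nu^i\max(V_t,\Delta).\tag{1}$$

Finally let $s<1$. If $N$ is the set of new neighbors, through unexposed pairs, of a set of weight $X$, then
$$\Pr(w(N)\ge U)=O(XU^{-s})\qquad(U\ge1).\tag{2}$$
This follows from a union bound for the nodes heavier than $U$ and Markov's inequality for the rest.

## IV. PLACING THE MONITORS

Our placements consist mainly of random roots, followed by one endpoint of each edge still uncovered. An edge lies in every BFS-tree rooted at either of its endpoints, so the second step completes the cover.

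### A. The roots that see an edge

Fix nodes $a,b$ and let $G'=G-ab$. In this section, the distances $d_a,d_b$ and the balls $B_t(a),B_t(b)$ are taken in $G'$. They are independent of whether $ab$ is an edge.

**Observation 2:** Let $ab$ be an edge. If $d_a(r)<d_b(r)$, a BFS-tree of $G$ rooted at $r$ may take $a$ as the parent of $b$. If $d_a(r)+1<d_b(r)$, it must.

For $\sigma\in\{0,1\}$, let $\mathrm{vis}_\sigma(a,b)$ count the nodes with $d_a+\sigma<d_b$. *Race $\sigma$* is the breadth-first search with levels $\min(d_a+\sigma,d_b)$. Let $V_t$ be its weight up to level $t$, and put
$$P_t=\{v:d_a(v)+\sigma=t<d_b(v)\}.$$
We scan $P_t$ last within level $t$. Then $P_{t+1}$ contains every non-special node with $\zeta_v\in(V_t-w(P_t),V_t]$.

For $s<1$, put $f(\alpha,y)=\min_{j\ge0}(\alpha s^{-j}+ys^j)$, the minimum being over integers. It is attained at $j=0$ exactly when $\alpha\ge sy$.

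**Lemma IV.1:** W.o.p. the following hold for all $a,b,\sigma,t$.

(i) Let $s\ge1$. If $w(P_t)\ge z^2$ and $V_t\le n^{0.9}$, then $\mathrm{vis}_\sigma(a,b)\gtrsim n\,w(P_t)/\max(V_t,\Delta)$.

(ii) Let $s<1$ and fix $\varepsilon>0$. If $w(P_t)\gtrsim n^\alpha$ and $V_t\lesssim n^\eta$, where $\alpha\ge\varepsilon$ and $\theta\le\eta\le1-\varepsilon$, then $\mathrm{vis}_\sigma(a,b)\ge n^{f(\alpha,1-\eta)-\varepsilon}$.

*Proof:* (i) Take the largest $i$ for which the last bound in (1), including its hidden factor, is at most $n/z^2$. Then $i\ge1$ and $\nu^i\approx n/\max(V_t,\Delta)$. By $i$ applications of Lemma III.1(a), $P_{t+i}$ contains nodes of weight at most $z$ whose total weight is at least $\nu_-^iw(P_t)$.

(ii) Let $y_j=(1-\eta)s^j$. For bounded $j$, Lemma III.1(c) gives $V_{t+j}\lesssim n^{1-y_j}$. Define
$$\pi_0=\alpha,\qquad \pi_{j+1}=\pi_j+(1-s)\min(\pi_j/s,\,y_j).$$
At step $j$, apply Lemma III.1(d) with $y$ equal to $n^{\min(\pi_j/s,y_j)}$ divided by a large power of $\log n$. By induction, $w(P_{t+j})\gtrsim n^{\pi_j}$.

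Up to the first $j$ with $\pi_j/s\ge y_j$ we have $\pi_j=\alpha s^{-j}$. From then on, $\pi_j+y_j$ is constant. Hence $\pi_j+y_j\ge f(\alpha,1-\eta)$ for all $j$. Fix $J$ with $s^{J-1}\le\varepsilon/3$. The nodes found in $P_{t+J}$ have total weight $\gtrsim n^{f(\alpha,1-\eta)-\varepsilon/3}$, and each weighs at most $n^{\varepsilon/3}$. ∎

We also need to know when the two balls meet. Let $\ell=d_a(b)\ge2$, and let $X_t,Y_t$ be the weights of the last layers of $B_t(a),B_t(b)$. Expose only the pairs incident with the two balls of radius $t-1$. If $B_t(a)$ and $B_t(b)$ are disjoint, counting paths between their last layers gives the conditional bounds
$$\Pr(\ell=2t+i)\le\nu^{i-1}X_tY_t/\Lambda\qquad(i=1,2,3).\tag{3}$$
When summing over $t$, we use that $\sum_tX_tY_t\le xx'$ over the radii at which the two balls weigh at most $x$ and $x'$.

If $ab$ is an edge of $G^*$, one of the balls eventually contains node 1. Every weight threshold below $\Delta$ is therefore reached.

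### B. Exponents $\tau\ge3$

**Theorem IV.1:** Let $s\ge1$ and $\bar s=\min(s,3)$. Then a.a.s. $A_n\lesssim\Delta^{1-\bar s/3}$.

*Proof:* Put $x=\Delta^{\bar s/3}$. Give each node the level $\min(d_a,d_b)$, and call it *private* if $|d_a-d_b|\ge2$.

*Early meetings.* Let $t_0$ be the first radius at which the weights of the two balls sum to at least $z^3$. Call $ab$ *exceptional* if $\ell\le2t_0+1$. By (3), this has probability $\lesssim1/n$.

Otherwise all nodes up to level $t_0$ are private. Their total weight $V$ satisfies $V\lesssim\Delta$ by (1). By Observation 1, one of the two last layers weighs $\Omega(V)$, and in particular at least $z^2$.

*Shared hubs.* Let $m\ge0$ be least with $V\nu^m\ge x$, and put $T=t_0+m$. For $1\le i\le m$ let $W_i=\Delta\nu^{i-m}$. Then $1\le W_i\le\Delta$ and $V\nu^i\lesssim xW_i/\Delta$. Also call $ab$ exceptional if, for some such $i$, a non-private node $h$ of level $t_0+i$ has $w_h\ge W_i$.

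Given such an $h$, take shortest paths to it from $a$ and from $b$. Neither path visits the other side's ball of radius $t_0$, since that would make $h$ private. Let $u$ be the first node of the first path that lies on the second. We obtain three internally disjoint paths made of unexposed pairs. Two of them, of lengths $i_a,i_b\ge1$, lead from the two last layers to $u$. The third, of length $l\ge0$, leads from $u$ to $h$. Here $|i_a-i_b|\le1$ and $i=\min(i_a,i_b)+l$, so $i_a+i_b+l\le2i+1$.

For $l=0$, the conditional expected number of these configurations is
$$\lesssim\frac{V^2\nu^{2i}}{n^2}\sum_{w_h\ge W_i}w_h^2\lesssim\frac{x^2}{n\Delta^2}\,W_i^{3-\bar s}.$$
For $l\ge1$ it is
$$\lesssim\frac{V^2\nu^{2i}}{n^3}\sum_uw_u^3\sum_{w_h\ge W_i}w_h\lesssim\frac{x^2}{n\Delta^2}\,W_i^{2-\bar s}\max(1,\Delta^{2-s}).$$
Both bounds are $\lesssim x^2\Delta^{1-\bar s}/n=\Delta/(nx)$. For the second, use $4-2s\le3-s$ if $s\le2$, and $W_i\ge1$ if $s>2$.

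There are $O(\log^2n)$ choices of lengths, and $\sum_{a,b}w_aw_b/\Lambda=O(n)$. By Markov's inequality, a.a.s. there are $\lesssim\Delta/x$ exceptional edges.

*The remaining edges.* Let $\Psi$ be the maximum of $V\nu^m$ and of $w_h\nu^{T-\mathrm{lev}(h)}$ over private nodes $h$ with $t_0<\mathrm{lev}(h)\le T$. Then $x\le\Psi\lesssim\Delta x\lesssim n^{2/3}$. Since $ab$ is not exceptional, (1) shows that the nodes up to level $T$, and hence up to level $T+1$, weigh $\lesssim\max(\Psi,\Delta)$.

If $\Psi=V\nu^m$, start from the heavier last layer at level $t_0$. Otherwise start from the private node that attains $\Psi$, whose weight exceeds $V$. Say that this starting set is on the side of $a$. In race 1, Lemma III.1(a) gives $w(P_{T+1})\gtrsim\Psi$ and $w(P_{T+1})\ge z^2$. Lemma IV.1(i) now yields
$$\mathrm{vis}_1(a,b)\gtrsim n\Psi/\max(\Psi,\Delta)\ge nx/\Delta.$$

Thus a uniform sample of $\lesssim\Delta/x$ nodes w.o.p. contains, for each non-exceptional edge of $G^*$, a root whose every BFS-tree uses that edge. Discard the sampled nodes outside $G^*$ and add one endpoint of each exceptional edge of $G^*$. ∎

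### C. Exponents $2<\tau<3$

For $\kappa>0$ put
$$g(\kappa)=\max_{j\ge1}s^j(\kappa-\theta s^{j-1}).$$
This function is positive, continuous and increasing, and it tends to 0 with $\kappa$. Define $\kappa_E$ and $\kappa_A$ by
$$\kappa_E+2g(\kappa_E)=2\theta,\qquad \kappa_A+g(\kappa_A)/\theta=s.\tag{4}$$
Then $\kappa_A<s$, and the term $j=1$ shows that $\kappa_E\le\kappa_1$.

**Theorem IV.2:** If $0<s<1$, then a.a.s. $E_n\le n^{1-\kappa_E+o(1)}$.

*Proof:* Write $\kappa=\kappa_E$ and $g=g(\kappa)=\theta-\kappa/2$, and fix a small $\varepsilon>0$. Make roots of the $O(n^{1-\kappa})$ nodes of $G^*$ heavier than $n^{\kappa(1-\theta)}$.

For an edge $ab$ of $G^*$ with no such endpoint, set $x_a=n^gw_b^s$ and $x_b=n^gw_a^s$. Both are at most $n^{g+\theta\kappa}\le n^\theta$. Let $T$ be the first radius with $w(B_T(a))\ge x_a$ or $w(B_T(b))\ge x_b$. Call $ab$ exceptional if $\ell\le2T$. By (3), this has probability at most
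$$(1+\nu)x_ax_b/\Lambda=O\big((w_aw_b)^sn^{-\kappa}\big).$$
As $\sum_iw_i^{1+s}=O(n\log n)$, a.a.s. there are $\lesssim n^{1-\kappa}$ exceptional edges.

For every other edge we claim that, after possibly exchanging $a$ and $b$,
$$\mathrm{vis}_0(a,b)\ge w_bn^{\kappa-\varepsilon}.\tag{5}$$
Since $\ell>2T$, the set $P_T$ of race 0 is the whole last layer of $B_T(a)$. We apply Observation 1 and Lemma IV.1(ii) in two cases. In each, write $w_b=n^\omega$.

Suppose first that both balls weigh at most $n^\theta$, with $w(B_T(a))\ge x_a$. Take $\alpha=g+s\omega\le\theta$ and $\eta=\theta$. By the definition of $g$, each term of $f(\alpha,1-\theta)$ with $j\ge1$ is at least $\kappa+\omega$. The term $j=0$ is at least the term $j=1$, because $\alpha\le\theta$.

Otherwise let the heavier ball be that of $a$, with weight $n^\beta\ge n^\theta$. Lemma III.1(c) gives $n^\beta\lesssim\Delta$. Take $\alpha=\eta=\beta$. Then
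$$f(\beta,1-\beta)=1\ge\kappa_1(2-\theta)\ge\kappa+\omega.$$
This proves (5).

Now sample each node of $G^*$ as a root with probability $n^{2\varepsilon-\kappa}$. In each tree, independently give every node a uniformly random admissible parent. W.o.p. all degrees satisfy $\deg(b)\lesssim w_b$. Each node counted in (5) then covers $ab$ independently with probability at least $n^{2\varepsilon-\kappa}/\deg(b)$, so $ab$ is covered w.o.p. Adding endpoints of the exceptional edges gives $\lesssim n^{1-\kappa+2\varepsilon}$ roots in all. ∎

**Theorem IV.3:** If $0<s<1$, then a.a.s. $A_n\le n^{1-\kappa_A+o(1)}$.

*Proof:* Write $\kappa=\kappa_A$ and $g=g(\kappa)=\theta(s-\kappa)$, and fix a small $\varepsilon>0$. By the sampling argument of Theorem IV.1, it suffices to show that a.a.s. all but $\lesssim n^{1-\kappa}$ edges of $G^*$ have $\mathrm{vis}_1\ge n^{\kappa-\varepsilon}$ in one direction.

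Define $t$ by $\ell\in\{2t+2,2t+3\}$, with $t=\infty$ if $\ell=\infty$. For $t'\le t$, the last layer of $B_{t'}(a)$ is the set $P_{t'+1}$ of race 1.

*Case 1: some ball of radius at most $t$ weighs at least $n^\theta$.* At the first such radius $t'$, let the heavier ball be that of $a$, with weight $n^\beta\lesssim\Delta$. Lemma III.1(c) gives $V_{t'+1}\lesssim n^{1-s(1-\beta)}$. Observation 1 and Lemma IV.1(ii) suffice, since
$$f(\beta,s(1-\beta))=\beta+s(1-\beta)\ge2\theta>\kappa.$$

*Case 2: both balls of radius $t$ weigh less than $n^\theta$.* We assign the edge a *type* $(\xi,\eta)$ in the triangle
$$\mathcal T=\{(\xi,\eta):\ \xi\le1-\theta,\ \eta\le1-\theta,\ \xi+\eta\ge1\},$$
so that $w(B_{t+1}(a))\lesssim n^\xi$ and $w(B_{t+1}(b))\lesssim n^\eta$. Both of these weights are $\lesssim\Delta$, and $\xi,\eta\ge\theta$ throughout $\mathcal T$.

If $\ell=2t+2$, take $\xi=\eta=1-\theta$. By (3), the conditional probability of this event at radius $t$ is $O(X_tY_tn^{-2\theta})$.

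If $\ell=2t+3$, let $N_a,N_b$ be the sets of nodes outside both balls that are adjacent to the respective last layers. Round their weights down to powers of two, $U$ and $U'$. Obtain $(\xi,\eta)$ by truncating $\log_nU$ and $\log_nU'$ at $1-\theta$ and, if their sum is below 1, raising them by a fixed rule to a point of $\mathcal T$ with sum 1. Then $n^{\xi+\eta}\le\max(n,UU')$. Given the balls of radius $t$, the sets $N_a,N_b$ are independent, and the event requires an edge between them. By (2), its conditional probability for given $U,U'$ is
$$O\big(X_tY_t(UU')^{-s}\min(1,UU'/n)\big)=O\big(X_tY_t\max(n,UU')^{-s}\big).$$

Thus there are $O(\log^2n)$ outcomes, each of conditional probability $O(X_tY_tn^{-s(\xi+\eta)})$.

Let $\gamma(y)=\max_{j\ge0}s^j(\kappa-ys^j)$. This function is convex and decreasing, and $f(\gamma(y),y)\ge\kappa$. Also $\gamma(\theta)=g/s$, and $\gamma(1-\theta)=g$ because $\kappa\le1$. Call the edge exceptional if
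$$w(B_t(a))\le n^{\gamma(1-\eta)}\quad\text{and}\quad w(B_t(b))\le n^{\gamma(1-\xi)}.$$
Summing over radii and outcomes, the probability of this is $\lesssim n^M$, where
$$M=\max_{\mathcal T}\big[\gamma(1-\eta)+\gamma(1-\xi)-s(\xi+\eta)\big].$$
By convexity, the maximum is attained at a corner. At $(\theta,1-\theta)$ and $(1-\theta,\theta)$ the value is $g/\theta-s=-\kappa$. At $(1-\theta,1-\theta)$ it is $2g/s-2\theta=-2(1-\theta)\kappa\le-\kappa$. So a.a.s. there are $\lesssim n^{1-\kappa}$ exceptional edges.

For any other edge we may assume $w(B_t(a))>n^{\gamma(1-\eta)}$. In race 1, we then have $w(P_{t+1})\gtrsim n^{\gamma(1-\eta)}$ and $V_{t+1}\lesssim n^\eta$. Lemma IV.1(ii) completes the proof. ∎

It remains to solve (4) for $s\le2/3$. Term $j+1$ of $g(\kappa)$ minus term $j$ equals $(1-s)s^j(s^j-\kappa)$. Hence
$$g(\kappa)=s(\kappa-\theta)\ \text{ if }\kappa\ge s,\qquad g(\kappa)=s^2(\kappa-s\theta)\ \text{ if }s^2\le\kappa\le s.$$
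Since $s+s^3\le1$, we have $s^2\le\kappa_3\le s$, and substitution gives $\kappa_A=\kappa_3$. If $s\le1/2$, then $\kappa_1\ge s$ and $\kappa_E=\kappa_1$. If $1/2\le s\le2/3$, then $s^2\le\kappa_3\le\kappa_2\le s$ and $\kappa_E=\kappa_2$. This proves the upper bounds of Theorem III.2.

## V. LOWER BOUNDS

Distances $d$ are now taken in $G$. We first find, for every small root set, many nodes that all roots reach through hubs. We then show that some edge joins two of these nodes.

### A. Two general lemmas

Let $R$ be a nonempty set of roots, and consider pairs of even nodes at finite distance from every root. A pair is *level* if its two nodes are equidistant from each root. It is *idle* if, for each root, either the two distances are equal, or they differ by one and the farther node has an odd neighbor at the smaller distance.

A level edge lies in no BFS-tree rooted in $R$. An idle edge can be avoided by every root. The *intensity* of a family of pairs is the sum of $w_aw_b/\Lambda$ over the family.

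**Lemma V.1:** Let $k=k(n)\ge1$. A.a.s., for every $R$ with $|R|\le k$, if the level pairs have intensity at least $3k\log n$, then one of them is an edge. The same holds for idle pairs.

*Proof:* Fix $R$. Condition on all distances from $R$ and on all pairs with an odd endpoint. This determines both families.

The distance function from $r$ is characterized by three properties: it vanishes at $r$, it changes by at most one along edges, and every other node of finite value has a neighbor of value one less. Inserting or deleting an idle pair preserves these properties for every root, and level pairs are idle. The conditioning event is therefore invariant under changing these pairs, so they keep their independent original laws.

The probability that a family of intensity at least $3k\log n$ contains no edge is thus at most $n^{-3k}$. There are at most $n^{2k}$ sets $R$. ∎

Let $H$ be a fixed set of nodes, and write $B^-$ for balls in $G-H$.

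**Lemma V.2:** Suppose that $G-H$ determines a set $Q$ of even nodes, sets $K(a)\subseteq B^-_{t-1}(a)$ for $a\in Q$, and sets $Z_r$ for $r\notin H$. Let $\Gamma$, $p\lesssim1$ and $\varphi\le n^{-\Omega(1)}$ be deterministic. Suppose that a.a.s.:

1. $w(Q)\approx\Gamma$, and $w(K(a))w(H)/n\approx p$ for all $a\in Q$;
2. $w(\{a\in Q:u\in K(a)\})\lesssim\varphi p\Gamma$ for all $u$;
3. $w(Q\cap Z_r)\lesssim\varphi\Gamma$ for all $r\notin H$;
4. $Z_r\supseteq B^-_{d(r,H)+t-1}(r)$ for all $r\notin H$.

Then there is $k\gtrsim1/\varphi$ for which the following holds a.a.s. For every $R$ with $|R|\le k$ there is a set $S_R\subseteq Q$ of weight $\gtrsim p\Gamma$ such that, for all $a\in S_R$, the set $K(a)$ contains a neighbor of $H$ and
$$d(r,a)\ge d(r,H)+d(H,a)\qquad\text{for all }r\in R.\tag{6}$$

*Proof:* Condition on $G-H$, assuming 1–3. Each node $u\notin H$ is a neighbor of $H$ independently, with probability $q_u\le w_uw(H)/\Lambda$. Let $S$ consist of the $a\in Q$ for which $K(a)$ contains such a neighbor. Condition 1 gives $\mathbb E\,w(S)\approx p\Gamma$.

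Let $M_u$ be the weight in condition 2. Changing the status of $u$ changes $w(S)$ by at most $M_u$. The Efron–Stein inequality gives
$$\operatorname{Var}w(S)\le\sum_uq_uM_u^2\le\max_uM_u\cdot\sum_uq_uM_u\lesssim\varphi(p\Gamma)^2.$$
So a.a.s. $w(S)\gtrsim p\Gamma$.

Next, $w(S\cap Z_r)$ is at most the sum, over neighbors $u$ of $H$, of $w(\{a\in Q\cap Z_r:u\in K(a)\})$. This is a sum of independent terms. Each term and the total mean are $\lesssim\varphi p\Gamma$. By Chernoff's bound, w.o.p. $w(S\cap Z_r)\lesssim\varphi p\Gamma$ for every $r$.

For a suitable $k\gtrsim1/\varphi$, the set $S_R=S\setminus\bigcup_{r\in R\setminus H}Z_r$ therefore keeps half the weight of $S$. Let $a\in S_R$ and $r\in R$. A path from $r$ to $a$ that meets $H$ has length at least $d(r,H)+d(H,a)$. By condition 4, one that avoids $H$ has length at least $d(r,H)+t$, and $t\ge d(H,a)$. This gives (6). ∎

**Observation 3:** Suppose Lemma V.2 applies with $H=\{1\}$ and $t=O(\log n)$, and all weights in $Q$ are at most $p\Gamma n^{-\Omega(1)}$. Then a.a.s.
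$$E_n\gtrsim\min\big(1/\varphi,\ (p\Gamma)^2/n\big).$$

Indeed, (6) is now an equality. Partition $S_R$ by the value of $d(1,a)\le t$. One part has weight $\gtrsim p\Gamma$. For $R\subseteq G^*$, all pairs in this part are level, and their intensity is $\gtrsim(p\Gamma)^2/n$. Apply Lemma V.1.

### B. Exponents $3\le\tau<5$

**Theorem V.1:** If $1\le s<3$, then a.a.s. $E_n\gtrsim\Delta^{1-s/3}$.

*Proof:* Take $H=\{1\}$, $x=\Delta^{s/3}$ and $t=\lceil\log x/\log\nu\rceil$. Set
$$\Gamma=n,\qquad p=\Delta x/n,\qquad\varphi=x/\Delta.$$
Let $Q$ consist of the even nodes with weights in $(z^2,2z^2]$, so that $w(Q)\approx n$. Let $K(a)$ be the ball of radius $t-1$ around $a$ in the subgraph induced by the nodes of weight at most $2z^2$.

By (1), every such ball weighs $\lesssim x$. For $a\in Q$, Lemma III.1(a) gives $w(K(a))\ge\nu_-^{t-1}z^2\gtrsim x$. This proves condition 1. Membership in these balls is symmetric, so the weight in condition 2 is $\lesssim x\le x^2=\varphi p\Gamma$.

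Let $m_r$ be the first radius at which the ball around $r$ in $G-H$ weighs at least $(n/\Delta)\log^2n$, with $m_r=\infty$ if there is none. Put $Z_r=B^-_{m_r+t}(r)$. If $m_r$ is finite, node 1 w.o.p. has a neighbor in $B^-_{m_r}(r)$. Thus $d(r,1)\le m_r+1$, which gives condition 4. By (1) and $\Delta^2=O(n)$,
$$w(Z_r)\lesssim\nu^{t+1}\max(n/\Delta,\Delta)\lesssim\varphi\Gamma.$$
This bound is trivial if $m_r=\infty$, so condition 3 holds.

Finally, both $1/\varphi$ and $(p\Gamma)^2/n$ are $\Theta(\Delta^{1-s/3})$. Apply Observation 3. ∎

Theorems IV.1 and V.1 prove Theorem III.1, since its lower bound is trivial for $\tau\ge5$.

### C. Exponents $2<\tau<3$

Let $C=\{v:w_v\ge n^\theta\log^2n\}$. Then $1\in C$ and $w(C)\approx n^{1-s\theta}$. W.o.p. node 1 is adjacent to all other nodes of $C$.

**Lemma V.3:** Let $s<1$, and let $(H,\lambda,j)$ be one of
$$(\{1\},\theta,1),\qquad(\{1\},\theta,2),\qquad(C,s\theta,1),$$
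so that $w(H)\approx n^{1-\lambda}$. Let $\kappa<1$, put $\alpha=s^j(\kappa-\lambda s^{j-1})$, and assume
$$0<\alpha\le\lambda s^{2j-2},\qquad s\alpha\le\kappa-\lambda.\tag{7}$$
Fix a large integer $t$ and put $\delta=\alpha s^t$. Then Lemma V.2 applies with
$$\Gamma=n^{1-\delta},\qquad p=n^{\alpha-\lambda},\qquad\varphi=n^{\kappa+\delta-1}.$$
The weights in $Q$ are $\Theta(n^{\alpha s^{t-1}})$. We may also require that each $a\in S_R$ has $d(H,a)=t$ and has an odd neighbor at distance $t-1$ from $H$.

*Proof:* Put $y_i=n^{\alpha s^{t-1-i}}$, so that $y_{i+1}=y_i^{1/s}$ and $y_{t-1}=n^\alpha$. The even nodes with weights in $(y_0,2y_0]$ have total weight $\Theta(\Gamma)$. Let $Q$ consist of those that satisfy
$$w(B_i^-(a))\le Ly_i\qquad(0\le i\le t-1+j),\tag{8}$$
where $L$ is a large fixed power of $\log n$.

*Condition 1.* Apply (2) at each step with $U=(X\log n)^{1/s}$. This shows that (8) fails with probability $O(1/\log n)$. By Markov's inequality, a.a.s. $w(Q)=\Theta(\Gamma)$.

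Let $K(a)$ be the set of odd nodes reachable from $a$ in $G-H$ by a path of length at most $t-1$ whose nodes after $a$ are all odd. Apply Lemma III.1(d) to the search that scans only $a$ and odd nodes outside $H$. At step $i$, take $y$ equal to $y_{i+1}$ divided by a power of $\log n$. The nodes used weigh at most $n^\alpha\le n^\theta$, so they lie outside $H$. We get $w(K(a))\gtrsim n^\alpha$, and (8) gives the reverse bound.

*Paths into $Q$.* By (8), a node within distance $i\le t-1+j$ of $Q$ in $G-H$ weighs at most $Ly_i$. Consider a search that has scanned a set of weight $\lesssim X$, where $X\ge y_i^s$. Suppose that in the following rounds it accepts and scans only nodes of weight at most $Ly_i,Ly_{i-1},\dots,Ly_0$, in that order. By Lemma III.1(c), the total accepted weight is
$$\lesssim X(y_iy_{i-1}\cdots y_0)^{1-s}\le Xy_i.\tag{9}$$
The limits decrease, so this search accepts every node on a path out of the initial set that obeys them.

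*Condition 2.* If $u\in K(a)$ for some $a\in Q$, then $w_u\le Ly_{t-1}$. Starting from $u$, (9) bounds the weight of all such $a$ by
$$\lesssim y_{t-1}y_{t-2}=n^{\alpha+s\alpha}\le n^{\alpha+\kappa-\lambda}=\varphi p\Gamma.$$

*Condition 4.* Let $m_r$ be the first radius at which the ball around $r$ in $G-H$ weighs at least $Ln^{\lambda s^{j-1}}$. Put $Z_r=B^-_{m_r+j+t-1}(r)$, which is the whole component of $r$ in $G-H$ if $m_r=\infty$.

For finite $m_r$, the ball of radius $m_r+j-1$ weighs $\Omega(Ln^\lambda)$. This holds by definition if $j=1$, and by one application of Lemma III.1(d) if $j=2$. W.o.p. that ball has a neighbor in $H$, so $d(r,H)\le m_r+j$.

*Condition 3.* Suppose $1\le m_r<\infty$. On a shortest path in $G-H$ from $r$ to a node $a\in Q\cap Z_r$, the node at position $m_r+i$ is within distance $t-1+j-i$ of $a$. Apply (9) from $B^-_{m_r-1}(r)$, with $X=n^{\lambda s^{j-1}}$ and first limit $Ly_{t-1+j}$. By (7), $X\ge y_{t-2+j}$, as required. We obtain
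$$w(Q\cap Z_r)\lesssim Xy_{t-1+j}=n^\kappa=\varphi\Gamma.$$
If $m_r=0$ and $Q\cap Z_r\ne\emptyset$, then $w_r\le Ly_{t-1+j}$, and (9) gives the bound $y_{t-1+j}y_{t-2+j}\le n^\kappa$. If $m_r=\infty$, then $w(Z_r)\lesssim X\le n^\kappa$.

*Exact distance.* Given $G-H$, a node $a\in Q$ has $d(H,a)<t$ with probability $\lesssim y_{t-2}n^{-\lambda}=pn^{-\alpha(1-s)}$. A.a.s. these nodes have total weight at most $p\Gamma n^{-\Omega(1)}$, so we can delete them from every $S_R$. For a remaining node, the path to $H$ through $K(a)$ has length exactly $t$, and its second node is odd. ∎

For $j=1$, condition (7) holds whenever $\lambda<\kappa\le\lambda+\lambda/s$. For $(\{1\},\theta,2)$, it is equivalent to $\kappa_3\le\kappa\le s$.

**Theorem V.2:** If $0<s<1$, then a.a.s. $E_n\ge n^{1-\min(\kappa_1,\kappa_2)-o(1)}$.

*Proof:* If $s\le1/2$, use Lemma V.3 with $(\{1\},\theta,1)$ and $\kappa=\kappa_1$. If $s\ge1/2$, use $(\{1\},\theta,2)$ and $\kappa=\kappa_2\in[\kappa_3,s]$. In both cases $2\alpha-2\theta=-\kappa$, so $(p\Gamma)^2/n=n^{1-\kappa-2\delta}$. Observation 3 gives $E_n\gtrsim n^{1-\kappa-2\delta}$, and $\delta\to0$ as $t$ grows. ∎

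**Theorem V.3:** If $0<s<1$, then a.a.s. $A_n\ge n^{1-\kappa_3-o(1)}$.

*Proof:* Apply Lemma V.3 twice, with $\kappa=\kappa_3$ and the same $t$. The choice $(C,s\theta,1)$ has $\alpha=s(\kappa-s\theta)$ and gives sets $S_R$. The choice $(\{1\},\theta,2)$ has $\alpha'=s\alpha$ and gives sets $S_R'$. Condition (7) holds for both, since $s\theta<\kappa_3\le s$. The sets $S_R$ and $S'_R$ are disjoint because their weights have different orders.

Let $R\subseteq G^*$, $a\in S_R$ and $b\in S'_R$. Fix $r\in R$ and put $D=d(r,1)$. By (6), $d(r,b)=D+t$, and $b$ has an odd neighbor at distance $D+t-1$ from $r$.

Node 1 is adjacent to the rest of $C$, so each node of $C$ is at distance between $D-1$ and $D+1$ from $r$. Together with (6), this gives
$$D+t-1\le d(r,a)\le D+t+1.$$
If the upper bound is attained, the odd neighbor of $a$ at distance $t-1$ from $C$ is at distance $D+t$ from $r$. Thus $\{a,b\}$ is idle.

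We have $\theta+s\theta=s$ and $\alpha+\alpha'=s-\kappa_3$. These idle pairs therefore have intensity
$$\gtrsim n^{1+\alpha+\alpha'-s\theta-\theta-\delta-\delta'}=n^{1-\kappa_3-\delta-\delta'},$$
where $\delta=\alpha s^t$ and $\delta'=\alpha's^t$. By Lemma V.1, there is $k\gtrsim n^{1-\kappa_3-\delta-\delta'}$ such that a.a.s. every set of at most $k$ roots leaves an idle edge. Taking $t$ large proves the claim. ∎

This completes the proof of Theorem III.2.

## VI. CONCLUSION

In the sparse Norros–Reittu model, covering every edge of the giant component takes polynomially many monitors exactly when $\tau<5$. For $\tau\ge3$, choosing the trees saves only a factor $n^{o(1)}$. For $2<\tau\le8/3$ it saves a polynomial factor, and independent random tie-breaking followed by a repair step achieves that saving. The greedy algorithms of [1] are within $O(\log n)$ of optimal, so they attain the same exponents.

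For $8/3<\tau<3$, Theorems IV.2, IV.3, V.2 and V.3 all apply, but they leave a gap in general. As $\tau$ increases to 3, the lower exponents tend to $1/3$ and the upper exponents tend to $(3-\sqrt5)/2\approx0.382$. Closing this gap remains open, as does extending the results to preferential attachment and spatial models.

## REFERENCES

[1] Y. Breitbart, F. Dragan and H. Gobjuka, "Effective network monitoring," *Proc. ICCCN*, 2004.

[2] Y. Bejerano and R. Rastogi, "Robust monitoring of link delays and faults in IP networks," *Proc. IEEE INFOCOM*, 2003.

[3] P. Boothe, Z. Dvořák, A. Farley and A. Proskurowski, "Graph covering via shortest paths," *Congressus Numerantium*, 2007.

[4] F. Foucaud, S.-S. Kao, R. Klasing, M. Miller and J. Ryan, "Monitoring the edges of a graph using distances," *Discrete Applied Mathematics*, 2022; arXiv:2011.00029.

[5] F. Okamoto, B. Phinezy and P. Zhang, "The local metric dimension of a graph," *Mathematica Bohemica*, 2010.

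[6] B. Bollobás, D. Mitsche and P. Prałat, "Metric dimension for random graphs," *Electronic Journal of Combinatorics* 20(4), 2013.

[7] J. Díaz, H. Hartle and C. Moore, "The metric dimension of sparse random graphs," arXiv:2504.21244, 2025.

[8] P. Barford, A. Bestavros, J. Byers and M. Crovella, "On the marginal utility of network topology measurements," *Proc. Internet Measurement Workshop*, 2001.

[9] A. Clauset and C. Moore, "Accuracy and scaling phenomena in Internet mapping," *Physical Review Letters* 94, 2005.

[10] D. Achlioptas, A. Clauset, D. Kempe and C. Moore, "On the bias of traceroute sampling; or, power-law degree distributions in regular graphs," *Journal of the ACM* 56, 2009.

[11] D. Aldous, "Brownian excursions, critical random graphs and the multiplicative coalescent," *Annals of Probability* 25, 1997.

[12] F. Chung and L. Lu, "The average distances in random graphs with given expected degrees," *PNAS* 99, 2002.

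[13] I. Norros and H. Reittu, "On a conditionally Poissonian graph process," *Advances in Applied Probability* 38, 2006.

[14] E. Baroni, R. van der Hofstad and J. Komjáthy, "Fixed speed competition on the configuration model with infinite variance degrees: unequal speeds," arXiv:1408.0475, 2014.

[15] R. van der Hofstad and J. Komjáthy, "Fixed speed competition on the configuration model with infinite variance degrees: equal speeds," arXiv:1503.09046, 2015.
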